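# A Dimension Threshold for Detecting Coordinated Byzantine Relays Without Clean Reference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a source that reaches its destination only through two untrusted relays. Cao, Wong, Lv, Gao and Yang showed that relays which reorder their i.i.d. observations in the same way cannot be detected, even by a destination that knows the attack. We determine when public time variation of the channel removes this obstruction. We assume finite alphabets, relays that do not communicate during transmission, a relay-to-destination channel of full column rank, and a condition on the relays' input statistics that holds near a generic distribution.

If these statistics vary with at most two real parameters, then under every schedule some reordering changes $\Omega(n)$ of the $n$ symbols and is almost invisible. With $d\ge3$ nondegenerate parameters and random or well-spaced states, every attack that changes $\Omega(n)$ symbols is detectable, whatever its memory. The test depends on the attack, as it must, but one test serves any list of $2^{n^\omega}$ attacks with $\omega<1-2/d$. When the maximal correlation between the relays varies little, we determine for every schedule how many symbols can be changed unnoticed, up to constant factors. For random states and $d\ge3$, this number is of order $n^{\max\{1/2,\,4/(d+2)\}}$.

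## I. Introduction

A destination that hears its source only through relays depends on those relays to forward faithfully. A Byzantine relay may forward something else. Physical-layer detection tries to expose this from the statistics of the received symbols, without a secret shared by the source and the destination.

Most results of this kind rely on an observation that the attacker cannot touch. In two-way relaying, this is a node's own transmission [2], [3]. In one-way relaying, it can be a secured side signal [4]. The same role is played by the honest users and the decoder's side information in Byzantine function computation [5]; see also the survey [6]. Tamper-detection codes [7] need no such reference, but they require the source to encode against a bounded family of attacks.

Cao *et al.* [1] considered an uncoded i.i.d. source and two relays, neither of them trusted. They characterized detectability by a non-manipulability condition, for attacks whose joint conditional type asymptotically factorizes. They also showed that a common reordering of the symbols defeats every test, including one designed for that reordering [1, Prop. 2]. Their recommendation was to select relays that are unlikely to collude.

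The reordering attack works because all time instants are statistically identical. Here the law of the relays' inputs follows a public schedule, which may come from fading or from the source itself. The relays know the schedule and may agree on arbitrary block strategies beforehand, but they do not communicate afterwards. Under an admissibility condition on the schedule, and for a relay-to-destination channel of full column rank, our contributions are the following.

1. For every attack, we bound the number of symbols that can be changed while passing its likelihood-ratio test (Theorem 1). If the maximal correlation between the relays varies little, explicit attacks match the bound up to a constant factor for every schedule (Proposition 1).
2. Two varying parameters never remove the obstruction in [1]. Three do, if the states are random or well spaced (Corollary 1). This dichotomy does not require the variation to be small.
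3. For a slightly varying affine schedule on a three-dimensional grid, the relays need a shared secret of $\Theta(n^{1/3})$ bits to change a constant fraction of the symbols unnoticed (Proposition 2).

The main step shows that almost every forwarded pair of symbols is nearly a copy of a received pair. This is related to the Friedgut–Kalai–Naor theorem [8] and to the junta theorems for secure non-interactive simulation [9], [10]. Those theorems assume that the simulation error is small. Our relays need only pass a test with some fixed positive probability, and may behave arbitrarily otherwise. We handle this with a vector-valued analogue of the polynomial decomposition of De and Servedio [11], together with weak regularity [12].

Counts of close pairs of points, which give our exponents, also govern geometric planted matching [13], where the alteration is assumed to be a permutation. The $\sqrt n$ term in our bounds is the usual square-root law [14].

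Section II gives the model and Section III the results. Section IV discusses admissibility, Section V gives examples, and Section VI concludes. The proofs are in Appendices A–C.

## II. System Model

### A. Notation

We write $[n]=\{1,\dots,n\}$ and use $m\in\{1,2\}$ to index the relays. For probability mass functions (PMFs), $\|\cdot\|$ is the $L_1$ norm. Entropy $H$ and divergence $\mathrm{KL}$ are in nats. The law of $A$ given $B$ under a measure $\nu$ is $\nu_{A|B}$. Positive constants $c,C$ may change from line to line and never depend on $n$.

Let $\mathcal U_1,\mathcal U_2$ be finite alphabets with at least two letters each. A positive PMF $P$ on $\mathcal U_1\times\mathcal U_2$, with marginals $P^{(1)},P^{(2)}$, has a singular value decomposition
$$P(u_1,u_2)=P^{(1)}(u_1)P^{(2)}(u_2)\Big(1+\sum_l\lambda_l\,e_{1,l}(u_1)e_{2,l}(u_2)\Big).$$
Here $(e_{m,l})_l$ is an orthonormal basis of the centered functions in $L^2(P^{(m)})$, and $1>\lambda_1\ge\lambda_2\ge\dots\ge0$. We set $\lambda_l=0$ for $l\ge\min_m|\mathcal U_m|$. The *maximal correlation* is $\rho(P)=\lambda_1$, and we write $\phi_m=e_{m,1}$.

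### B. Channel Model

At time $i\in[n]$ the relays receive $U_i=(U_{1,i},U_{2,i})\sim P_i$, independently over time. The *schedule* $P_1,\dots,P_n$ is known to everyone. Quantities derived from $P_i$ carry the index $i$, as in $\rho_i$ and $\phi_{m,i}$.

The relays send $V_i=(V_{1,i},V_{2,i})$ through a discrete memoryless channel $W=P_{Y|V_1,V_2}$, viewed as a matrix whose columns are indexed by input pairs. With honest relays, $Y^n$ has law $Q_0=\prod_iWP_i$. The model of [1] has a constant schedule, and all its numerical examples have $W=I$.

**Definition 1 (Admissible set).** A compact set $\mathcal S$ of PMFs on $\mathcal U_1\times\mathcal U_2$ is *admissible* if:

- **(A1)** each $P\in\mathcal S$ is positive, has $\lambda_1>\lambda_2$, and has one-to-one functions $\phi_1,\phi_2$;
- **(A2)** no relabeling of the two alphabets, other than the identity, takes a member of $\mathcal S$ to a member of $\mathcal S$.

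All schedules below lie in a fixed admissible set. We let $a_0>0$ be the smallest entry of any PMF in it.

### C. Malicious Relays

An *attack* is any pair of channels $P_{V_1^n|U_1^n}$, $P_{V_2^n|U_2^n}$, run with independent private randomness. It may depend on the schedule. We write $\mathbb P$ for the resulting probability measure and $Q$ for the law of $Y^n$. The *damage* is
$$\Delta=|\{i:V_i\ne U_i\}|.$$
The network is safe in the sense of [1, Def. 1] exactly when $\Delta/n\to0$ in probability.

No single test can work against all attacks. Indeed, $Q_0$ is a mixture of the laws produced by sending fixed sequences. For any test, some fixed pair of sequences therefore passes at least as often as honest forwarding.

As in [1, Prop. 2], we thus allow the test to depend on the attack. For $\kappa\ge1$, the destination will
$$\text{accept if and only if }\ Q(Y^n)\le e^{\kappa}Q_0(Y^n).\tag{1}$$
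The false alarm probability is at most $e^{-\kappa}$.

For a list of $2^k$ attacks, the destination accepts if all their tests accept. The false alarm probability is then at most $2^ke^{-\kappa}$. This covers relays that select their attack with a shared $k$-bit secret. It also covers all attacks described by programs shorter than $k$ bits.

## III. Main Results

The schedule enters through its nearest-neighbour distances
$$r_i=\min_{j\ne i}\|P_i-P_j\|.$$
Sort them as $r_{(1)}\le\dots\le r_{(n)}$, and put $r_{(0)}=0$. For $p=1,2$ define
$$M_p(x)=\max\{t\in\{0,\dots,n\}:t\,r_{(t)}^p\le x\},\qquad B_n(\kappa)=\sqrt{n\kappa}+M_2(\kappa).$$
Considering $t=\lfloor M_p(Cx)/C\rfloor$ shows that
$$M_p(Cx)\le C\,(M_p(x)+1)\qquad(C\ge1).\tag{2}$$

**Theorem 1 (Detectability).** *Let $\mathcal S$ be admissible and let $W$ have full column rank. There are $\eta>0$ and $L$, depending only on $\mathcal S$, and for each $\beta\in(0,1)$ a constant $C=C(\mathcal S,W,\beta)$, with the following properties. For every $n\ge3$, schedule in $\mathcal S$, attack, and $1\le\kappa\le n$, the test (1) satisfies:*

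1. *With $\Lambda=\sqrt{n\kappa}\,(\ln n)^L$,*
$$\mathbb P\{\text{accept and }\Delta>C(\Lambda+M_1(\Lambda))\}\le\beta.$$
2. *If $\max_{i,j}|\rho_i-\rho_j|\le\eta$, then*
$$\mathbb P\{\text{accept and }\Delta>C\,B_n(\kappa)\}\le\beta.$$

The second bound cannot be improved by more than a constant factor, for any schedule or any test.

**Proposition 1 (Matching attacks).** *For each $\epsilon\in(0,1)$ there is $c=c(\mathcal S,\epsilon)>0$ such that, for every $W$, schedule in $\mathcal S$, and $1\le\kappa\le n$, some attack satisfies*
$$\sum_y\frac{Q(y)^2}{Q_0(y)}\le e^{\epsilon\kappa},\qquad \mathbb P\{\Delta\ge c\,B_n(\kappa)\}=1-o(1).$$
*The $o(1)$ is uniform in the schedule and in $\kappa$. If $M_2(\kappa)\ge\sqrt{n\kappa}$, the attack is a fixed common reordering.*

By Cauchy–Schwarz, a test with false alarm probability $e^{-\kappa}$ catches this attack with probability at most $e^{-(1-\epsilon)\kappa/2}$. For $\kappa=1$, the total variation distance between $Q$ and $Q_0$ is at most $\sqrt\epsilon$. Under the hypothesis of part 2, the damage that can be done unnoticed is therefore of order exactly $B_n(1)$.

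Now let $P_i=P(s_i)$, where $s\mapsto P(s)$ is a bi-Lipschitz map from $[0,1]^d$ into $\mathcal S$. We call the states $s_i$

- *spaced* if their pairwise distances are at least $cn^{-1/d}$;
- *random* if they are i.i.d. with a density bounded between positive constants.

Statements about random states hold in probability over the states.

**Corollary 1 (Dimension threshold).** *Let $\mathcal S$ be admissible and let $W$ have full column rank.*

1. *Let $d\le2$ and $\epsilon>0$. For every choice of states, some common reordering has $\Delta=\Omega(n)$ with probability tending to one, while $Q$ is within $\epsilon$ of $Q_0$ in total variation.*
2. *Let $d\ge3$, let the states be spaced or random, and let $0<\omega<1-2/d$. For every list of at most $2^{n^\omega}$ attacks, one test has vanishing false alarm probability and satisfies $\mathbb P\{\text{accept and }\Delta>\epsilon n\}\to0$ for each $\epsilon>0$, uniformly over the list.*
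3. *Let $d\ge3$, and suppose that $\rho(P(s))$ varies by at most $\eta$. Then part 2 holds for lists of size $2^{o(n^{1-2/d})}$. The unnoticed damage has order*
$$B_n(1)\asymp\begin{cases}n^{\max\{1/2,\;4/(d+2)\}}&\text{for random states,}\\ n^{\max\{1/2,\;2/d\}}&\text{for spaced states.}\end{cases}$$
*No choice of states gives a smaller order than spaced states.*

For $d=3$, part 3 allows the relays a secret of $o(n^{1/3})$ bits. This is best possible.

**Proposition 2 (Attack with a short secret).** *Let $d=3$, let $s\mapsto P(s)$ be affine, and let the $n=N^3$ states form the grid $\{1/N,2/N,\dots,1\}^3$. For each $\epsilon>0$ there is a list of $2^{O(N)}$ common reorderings with the following property. If the relays secretly pick a uniform member of the list, then $\Delta=\Omega(n)$ with probability tending to one, and the law of $Y^n$ is within $\epsilon$ of $Q_0$ in total variation.*

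## IV. Checking the Admissibility Condition

For a single PMF $P$ satisfying (A1), condition (A2) is equivalent to non-manipulability of $(P,I)$ in the sense of [1]. A nontrivial relabeling that fixes $P$ is clearly a manipulation. Conversely, suppose that a pair of single-letter channels preserves $P$. The functions $f_m=\mathbb E[\phi_m(V_m)|U_m]$ are centered, have norm at most one, and satisfy $\mathbb Ef_1f_2=\rho(P)>0$. Both norms must then equal one. Hence $\phi_m(V_m)$, and with it $V_m$, is a function of $U_m$. This function is onto, so it is a relabeling.

Condition (A1) is open. It is also dense, since one can slightly increase $\lambda_1$ and slightly rotate the two bases. A PMF with distinct entries is fixed by no nontrivial relabeling. Thus every PMF in an open dense set has an admissible closed neighbourhood. Shrinking that neighbourhood also ensures the hypothesis of part 2 of Theorem 1.

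Admissible sets need not be small. On $\{\pm1\}^2$, every compact set of positive, non-product PMFs with $\mathbb EU_1>0$ and $\mathbb EU_2>0$ is admissible.

## V. Examples

### A. A Binary Source with Fading Links

Let $W=I$, and let the source symbol $X\in\{\pm1\}$ have mean $b$. Relay $m$ observes $X$ through a binary symmetric channel with crossover probability $(1-g_m)/2$, and the two channels are independent. Then
$$\mathbb EU_1=bg_1,\qquad \mathbb EU_2=bg_2,\qquad \mathbb EU_1U_2=g_1g_2.$$
On any compact box in $(0,1)^3$, the map $(b,g_1,g_2)\mapsto P$ has admissible image. Taking logarithms shows that it is bi-Lipschitz.

If only the two links fade, then $d=2$ and reordering remains effective. If the source bias varies too, and the states are random or spaced, then $d=3$. Every attack with linear damage is then detectable.

### B. A Scheduled Source with Fixed Links

Let $X$ consist of two positively correlated signs with positive means. Relay $m$ sees the $m$th sign through its own fixed binary symmetric channel, with crossover probability in $(0,1/2)$. The map $P_X\mapsto P$ is affine and one-to-one.

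The source can run through a grid in an arbitrarily small fixed cube of input PMFs. With $W=I$ and a small enough cube, this lowers the unnoticed damage from $\Theta(n)$ to $\Theta(n^{2/3})$. The relays need a secret of $\Theta(n^{1/3})$ bits to restore linear damage.

## VI. Conclusions

For admissible schedules and a relay-to-destination channel of full column rank, the reordering obstruction of [1] survives every variation in two parameters. Random or spaced variation in three parameters makes every non-communicating attack with linear damage detectable, by a test that depends only on a list containing the attack.

Our bound on the damage is sharp when the maximal correlation varies little. For larger variation we obtain the threshold, but not the exact exponent. The constants come from compactness arguments and are not explicit, and we do not claim that the test is efficient.

## Appendix A. Proofs of the Propositions and Corollary 1

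### A. Proof of Proposition 1

For any PMF $P'$, we have $\sum_uP'(u)^2/P_i(u)\le1+\|P'-P_i\|^2/a_0$. If the $V_i$ are independent with laws $P_i'$, data processing therefore gives
$$\sum_y Q(y)^2/Q_0(y)\le\exp\Big(\sum_i\|P_i'-P_i\|^2/a_0\Big).\tag{3}$$

Suppose first that $M_2(\kappa)<\sqrt{n\kappa}$. Relay 1 independently changes each symbol with probability $\frac12\sqrt{\epsilon a_0\kappa/n}$. The exponent in (3) is at most $\epsilon\kappa$, and $\Delta$ is binomial with mean of order $\sqrt{n\kappa}$.

Otherwise put $M=M_2(\kappa)$ and $x=\sqrt{\kappa/M}$. At least $M$ indices have $r_i\le x$. Take a maximal family of disjoint pairs $\{i,j\}$ with $\|P_i-P_j\|\le2x$. An unpaired index with $r_i\le x$ has a paired nearest neighbour, and no two such indices share that neighbour. Hence there are at least $M/4$ pairs.

Both relays swap the symbols in $\lfloor\epsilon a_0M/8\rfloor$ of these pairs. The exponent in (3) is again at most $\epsilon\kappa$. Each swap independently causes damage with probability at least $a_0$. In both cases Chebyshev's inequality completes the proof. ∎

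### B. Proof of Corollary 1

Cut the cube into at most $n/2$ cells of side $O(n^{-1/d})$. At least $n/2$ states share a cell with another state. For all states and large $n$, it follows that
$$M_2(1)\ge c\min\{n,n^{2/d}\}.$$
With Proposition 1, this proves part 1 and the last assertion of part 3. Spaced states have $r_i\ge cn^{-1/d}$, so for them $M_2(1)\asymp n^{2/d}$ when $d\ge3$.

For random states, Markov's inequality gives
$$\Pr\{r_{(t)}\le x\}\le Cn^2x^d/t.\tag{4}$$
For both kinds of states, we deduce that $M_1(x)=o(n)$ if $x=o(n^{1-1/d})$, and $M_2(x)=o(n)$ if $x=o(n^{1-2/d})$.

For a list of $2^k$ attacks, use Theorem 1 with $\kappa=\max\{k,\ln n\}$. The false alarm probability is at most $(2/e)^\kappa$. For every fixed $\beta$, the relevant damage bound is $o(n)$. This proves both assertions about lists.

Finally, let $t=n^{4/(d+2)}$ with $d\ge3$. For random states, (4) gives $M_2(1)=O(t)$ in probability. For the reverse bound, use cells of side about $t^{-1/2}$, of which there are $\Theta(n^2/t)$. The number of cells with at least two states has mean $\Theta(t)$. Its variance is at most its mean, because multinomial counts are negatively associated. Thus $M_2(C)\ge ct$ with probability tending to one, and (2) finishes the proof. ∎

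### C. Proof of Proposition 2

Each horizontal plane of the grid splits into concentric square cycles. For large $N$, at least $N/4$ of them have length between $N$ and $4N$. Select $J=\lfloor c_1N^2\rfloor$ such cycles in total, where $c_1\le1/4$. For $\sigma\in\{\pm1\}^J$, rotate each selected cycle by one step, in the direction given by its sign. For every $\sigma$, Chebyshev's inequality gives $\Delta=\Omega(n)$ with probability tending to one.

Let $R_\sigma=\prod_i(P_i+z_i^\sigma)$ be the law of $V^n$, and let $R_0=\prod_iP_i$. We have $\|z_i^\sigma\|=O(1/N)$. Since the parametrization is affine, reversing a cycle negates $z_i^\sigma$ at all its points except the four corners. Hence, for some numbers $x_j=O(1/N)$,
$$\sum_v\frac{R_\sigma(v)R_{\sigma'}(v)}{R_0(v)}=\prod_i\Big(1+\sum_u\frac{z_i^\sigma(u)z_i^{\sigma'}(u)}{P_i(u)}\Big)\le\exp\sum_{j=1}^J\big(\sigma_j\sigma_j'x_j+CN^{-2}\big).$$
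This is always at most $e^{CN}$. Its mean over independent uniform $\sigma,\sigma'$ is at most $e^{Cc_1}$, because $\cosh x\le e^{x^2/2}$.

As in the standard resolvability argument (see [15]), draw $2^k$ sign vectors independently, and let $\bar R$ be the average of their laws. Then
$$\mathbb E\sum_v\bar R(v)^2/R_0(v)\le e^{Cc_1}+2^{-k}e^{CN}.$$
For small $c_1$ and a suitable $k=O(N)$, some list makes the sum at most $1+\epsilon^2$. Cauchy–Schwarz and data processing give the claim. ∎

## Appendix B. Proof of Theorem 1

Let $Z_m$ consist of $U_m^n$ and the private randomness of relay $m$. We may take $Z_m$ finite-valued, and $V_m^n$ is a function of it. Write $Y_i=w_i(V_i)$, where the $w_i$ are i.i.d. random maps with $w_i(v)\sim W(\cdot|v)$, independent of $Z=(Z_1,Z_2)$. Let $w_1',\dots,w_n'$ be further independent copies.

Fix $\theta\in(0,1)$ such that $\lambda_1\le\theta$ and $\lambda_2\le\theta\lambda_1$ on $\mathcal S$. Put $\rho_{\min}=\min_{\mathcal S}\rho>0$. By compactness, the values of each $\phi_m$ are uniformly separated over $\mathcal S$.

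For a set $\alpha$ of labels $(j,l)$ with distinct times $j$, put
$$e_{m,\alpha}=\prod_{(j,l)\in\alpha}e_{m,j,l}(U_{m,j}),\qquad\lambda_\alpha=\prod_{(j,l)\in\alpha}\lambda_{j,l}\le\theta^{|\alpha|}.$$
These monomials form an orthonormal basis for the functions of $U_m^n$, and $|\alpha|$ is the degree. As in [16],
$$\mathbb E[f(Z_2)|Z_1]=\sum_\alpha\lambda_\alpha\,\mathbb E[f\,e_{2,\alpha}]\,e_{1,\alpha},\tag{5}$$
and symmetrically. We use two standard facts.

- **Hypercontractivity** [17, Thm. 10.21]. For $q>2$, a polynomial $f$ of degree at most $D$ satisfies $\|f\|_q\le C_q^D\|f\|_2$, where $C_q$ depends only on $q$ and $a_0$. By duality, the part of any $f$ of degree at most $D$ has $L^2$ norm at most $C_4^D\|f\|_{4/3}$.
- **Cheeger's inequality** [18]. Suppose that every vertex set of at most half the volume of a weighted graph has boundary weight at least $c$ times its volume. Then the random walk has second eigenvalue at most $1-c^2/2$.

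### A. Conditioning on a Successful Attack

Suppose that $\mathcal E=\{\text{accept and }\Delta>x\}$ has probability at least $\beta$. We construct a probability measure $\mu$ supported on $\mathcal E$. It then suffices to bound $\mathbb E_\mu\Delta$.

**Lemma 1.** *There are $\tau\in(1/2,1)$ and $\gamma<1$, depending only on $\mathcal S$, and $K=K(\mathcal S,\beta)$, such that some probability measure $\mu\le K\mathbb P$ supported on $\mathcal E$ has these properties:*

1. *$\mu(A_1\cap A_2)\le(\mu(A_1)+\mu(A_2))^{2\tau}$ for all events $A_m$ determined by $Z_m$;*
2. *the maximal correlation of $Z_1$ and $Z_2$ under $\mu$ is at most $\gamma$.*

*Proof.* Put $y=\mathbb P(A_1)\mathbb P(A_2)$. By (5) and hypercontractivity, for every $D$,
$$\mathbb P(A_1\cap A_2)\le C_4^{2D}y^{3/4}+\theta^Dy^{1/2}.$$
Taking $D=\lfloor c\ln(1/y)\rfloor$ with small $c$ gives $\mathbb P(A_1\cap A_2)\le Cy^{\tau+c'}$. Here $\tau\in(1/2,1)$, $c'>0$ and $C$ depend only on $\mathcal S$.

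We use the density-maximization device of extremal graph theory. Choose non-null $A_1^*,A_2^*$ to maximize $\mathbb P(\mathcal E\cap A_1\cap A_2)/y^\tau$. The maximum is at least $\beta$, so $Cy^{c'}\ge\beta$ at the maximizer. Thus $\mathcal E'=\mathcal E\cap A_1^*\cap A_2^*$ has probability at least some $1/K$. Let $\mu=\mathbb P(\cdot|\mathcal E')$.

With $a_m=\mathbb P(A_m|A_m^*)$, maximality gives
$$\mu(A_1\cap A_2)\le(a_1a_2)^\tau.\tag{6}$$
In particular, $\mu(A_m)\le a_m^\tau$ and $1-\mu(A_m)\le(1-a_m)^\tau\le1-a_m/2$. So $a_m\le2\mu(A_m)$, and property 1 follows.

For property 2, consider the bipartite graph with edge weights $\mu_{Z_1Z_2}$, whose total volume is 2. The vertex set given by $A_1,A_2$ has volume $z=\mu(A_1)+\mu(A_2)$ and boundary weight $\mu(A_1\triangle A_2)$. Assume $z\le1$.

If $z$ is below a small constant $z_0$, the boundary weight is at least $z/2$ by property 1. The same holds if $|\mu(A_1)-\mu(A_2)|\ge z/2$. Otherwise $z_0/4\le\mu(A_1)\le3/4$, so $a_1$ is bounded away from 0 and 1. Apply (6) to the two events and to their complements, and use Cauchy–Schwarz:
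$$\mu(A_1\triangle A_2)\ge1-\big(a_1^{2\tau}+(1-a_1)^{2\tau}\big)^{1/2}\ge c(\tau).$$
The maximal correlation, if positive, is the second eigenvalue of the walk. Cheeger's inequality now applies. ∎

From here on, constants $C$ may depend on $\mathcal S,W,\beta$ unless we say otherwise. Write $P_I=\prod_{i\in I}P_i$.

**Lemma 2.** *Let $\nu\le3\mu$ be a probability measure and let $\mathcal J\subseteq[n]$. Let $R$ be a finite-valued random variable such that $(w_i)_{i\notin\mathcal J}$ is independent of $(R,V^n)$ under $\mathbb P$. If $I$ ranges over disjoint subsets of $[n]\setminus\mathcal J$ of size at most two, then*
$$\sum_I\mathbb E_\nu\|\nu_{V_I|R}-P_I\|^2\le C\big(\kappa+H_\nu(R|Y_{\mathcal J})\big).$$

*Proof.* We also write $W$ for its tensor powers. Since $\nu\le3K\mathbb P$ is supported on acceptance, $\nu_{Y^n}\le3Ke^\kappa Q_0$. Put $\mathcal O=[n]\setminus\mathcal J$. Convexity and the chain rule give
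$$\mathbb E_\nu\mathrm{KL}(\nu_{Y_{\mathcal O}|R}\|WP_{\mathcal O})\le\mathbb E_\nu\mathrm{KL}(\nu_{Y_{\mathcal O}|R,Y_{\mathcal J}}\|WP_{\mathcal O})\le\kappa+\ln(3K)+H_\nu(R|Y_{\mathcal J}).$$
The independence assumption and the chain rule give
$$\mathbb E_\nu\mathrm{KL}\big(\nu_{Y_{\mathcal O}|R,V^n}\,\|\,W(\cdot|V_{\mathcal O})\big)\le\ln(3K).$$
Divergence from a product measure is superadditive over disjoint blocks. By Pinsker's and Jensen's inequalities, twice these two bounds dominate, respectively,
$$\sum_I\mathbb E_\nu\|\nu_{Y_I|R}-WP_I\|^2\quad\text{and}\quad\sum_I\mathbb E_\nu\|\nu_{Y_I|R}-W\nu_{V_I|R}\|^2.$$
Now use the triangle inequality and left inverses of $W$ and $W\otimes W$. ∎

Define
$$\delta_j=\|\mu_{V_j}-P_j\|+\|\mu_{U_j}-P_j\|+\sum_m\mathbb E_\mu\|\mu_{U_j|Z_m}-\mathbb P_{U_j|Z_m}\|.$$
Under $\mathbb P$ the $U_j$ are independent, and they remain so given either $Z_m$. Use Lemma 2 for the first term of $\delta_j$. For the others, use superadditivity and Pinsker's inequality with $\mathrm{KL}(\mu\|\mathbb P)\le\ln K$. This yields
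$$\sum_j\delta_j^2\le C\kappa.\tag{7}$$

The next lemma says that an imperfect copy loses correlation in proportion to its error.

**Lemma 3.** *There are $\epsilon_0\in(0,a_0/4]$ and $c,C$, depending only on $\mathcal S$, such that $\epsilon=\mu(V_i\ne U_j)\le\epsilon_0$ implies*
$$c\,\epsilon\le\rho_j-\rho_i+C(\delta_i+\delta_j).$$

*Proof.* Write $\phi_m=\phi_{m,j}$, and set
$$\psi(u_1,u_2)=\phi_1(u_1)\phi_2(u_2)-\tfrac{\rho_j}2\big(\phi_1(u_1)^2+\phi_2(u_2)^2\big),$$
so that $\mathbb E_{P_j}\psi=0$.

The function $\rho$ is smooth near $\mathcal S$, because $\lambda_1$ is a simple positive singular value. It dominates the correlation coefficient of the fixed functions $\phi_1,\phi_2$, with equality at $P_j$. The two therefore have the same derivative there, which gives
$$\rho_i\le\rho_j+\mathbb E_{P_i}\psi+C\|P_i-P_j\|^2.$$
We also have
$$\|P_i-P_j\|\le2\epsilon+\delta_i+\delta_j.\tag{8}$$
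Hence
$$\rho_i\le\rho_j+\mathbb E_\mu[\psi(V_i)-\psi(U_j)]+C(\epsilon^2+\delta_i+\delta_j).$$

Let $A_m=\{V_{m,i}\ne U_{m,j}\}$. Outside $A_1\cap A_2$, the difference $\psi(V_i)-\psi(U_j)$ is the sum of the two differences obtained by changing one argument of $\psi(U_j)$. Under $\mathbb P$,
$$\mathbb E[\psi(V_{1,i},U_{2,j})-\psi(U_j)\mid Z_1]=-\tfrac{\rho_j}2\big(\phi_1(V_{1,i})-\phi_1(U_{1,j})\big)^2\le-c\,1_{A_1},$$
and likewise for relay 2. Passing to the conditional laws under $\mu$ costs at most $C\delta_j$ on average. By Lemma 1,
$$\mathbb E_\mu[\psi(V_i)-\psi(U_j)]\le-c\,\epsilon+C(2\epsilon)^{2\tau}+C\delta_j.$$
Since $2\tau>1$, a small $\epsilon_0$ absorbs the higher powers of $\epsilon$. ∎

Call an index $i$ a *copy* if $\mu(V_i\ne U_j)\le\epsilon_0$ for some $j$. The following lemma is proved in Appendix C. It matters that its $\eta$ does not depend on $K$.

**Lemma 4.** *There is $\eta=\eta(\mathcal S)>0$, and for each $K$ there is $\xi=\xi(\mathcal S,W,K)>0$, with the following property. Let $\mu\le K\mathbb P$ satisfy property 2 of Lemma 1. Let $\varrho\in[\rho_{\min},1]$, and let*
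$$\emptyset\ne\mathcal B\subseteq\{i:\rho_i\ge\varrho-\eta\},\qquad\mathcal H=\{j:\rho_j>\varrho+\eta\}.$$
*Let $R=(R_j)_{j\in\mathcal H}$ have conditional law $\prod_{j\in\mathcal H}W(\cdot|U_j)$ given $Z$ under $\mathbb P$. Suppose that every probability measure $\nu\le3\mu$ satisfies*
$$\sum_{i\in\mathcal B}\mathbb E_\nu\|\nu_{V_i|R}-P_i\|^2\le\xi|\mathcal B|.\tag{9}$$
*Then $\mathcal B$ contains a copy.*

### B. Counting the Exceptional Indices

For each copy $i$, fix $\pi(i)$ with $\epsilon_i:=\mu(V_i\ne U_{\pi(i)})\le\epsilon_0$.

If $\pi(i)=\pi(i')$ and $i\ne i'$, then $\mu(V_i=V_{i'})\ge1-a_0/2$. Under $P_i\otimes P_{i'}$, equality has probability at most $1-a_0$. By Lemma 2, at most $C\kappa$ disjoint pairs collide in this way. So at most $C\kappa$ copies lie in fibres of $\pi$ with more than one element.

Discard these, and let $\mathcal G$ be the set of remaining copies. Then $\pi$ is one-to-one on $\mathcal G$. Put $b=n-|\mathcal G|$. We claim that
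$$b\le C\Lambda\ \text{ always},\qquad b\le C\kappa\ \text{ under the hypothesis of part 2}.\tag{10}$$

For part 2, take $\varrho=\max_i\rho_i$, so that $\mathcal H$ is empty. Let $\mathcal B$ be the set of non-copies. Lemmas 2 and 4 give $|\mathcal B|\le C\kappa/\xi$.

In general, we descend through the values of the correlation. For a level $\varrho$, let
$$\mathcal T=\{i:\rho_i>\varrho\},\qquad\mathcal J=\mathcal T\cap\mathcal G,\qquad b(\varrho)=|\mathcal T\setminus\mathcal G|.$$
Assume $\varrho\in[\rho_{\min},1]$, and let $\mathcal H$ be as in Lemma 4. Then
$$\sum_{i\in\mathcal J}(\rho_{\pi(i)}-\varrho)\le\sum_{j\in\mathcal T}(\rho_j-\varrho)-\eta|\mathcal H\setminus\pi(\mathcal J)|,\qquad\sum_{i\in\mathcal J}(\rho_i-\varrho)\ge\sum_{j\in\mathcal T}(\rho_j-\varrho)-b(\varrho).$$
Summing Lemma 3 over $\mathcal J$ and using (7), we get
$$c\sum_{i\in\mathcal J}\epsilon_i+\eta|\mathcal H\setminus\pi(\mathcal J)|\le C\,S,\qquad S:=b(\varrho)+\sqrt{n\kappa}.$$

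For $j\in\mathcal H$, set $R_j=w_i(U_j)$ if $j=\pi(i)$ with $i\in\mathcal J$. Otherwise set $R_j=w_j'(U_j)$. This $R$ has the conditional law required in Lemma 4 and the independence required in Lemma 2.

In the first case, $R_j=Y_i$ whenever $V_i=U_j$. Under any $\nu\le3\mu$, we can therefore guess $R$ from $Y_{\mathcal J}$ with at most $CS$ errors on average. Listing the number, positions and correct values of the errors shows that $H_\nu(R|Y_{\mathcal J})\le CS\ln n$.

Apply Lemmas 2 and 4 to the non-copies with $\varrho-\eta<\rho_i\le\varrho$. There are at most $CS\ln n$ of them, so
$$b(\varrho-\eta)\le C\big(b(\varrho)+\sqrt{n\kappa}\big)\ln n.$$
We start from $b(1)=0$. After at most $L=\lceil1/\eta\rceil$ steps the level is below $\rho_{\min}$, which proves (10).

### C. Bounding the Damage

Let $\mathcal M=\{i\in\mathcal G:\pi(i)\ne i\}$ and $t=|\mathcal M|$. On $\mathcal G\setminus\mathcal M$, Lemma 3 gives $\epsilon_i\le C\delta_i$. Therefore
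$$\mathbb E_\mu\Delta\le b+t+C\sqrt{n\kappa}.\tag{11}$$

By injectivity, $\pi(\mathcal M)$ misses $\mathcal G\setminus\mathcal M$. Thus $|\pi(\mathcal M)\setminus\mathcal M|\le b$, and so $\sum_{i\in\mathcal M}(\rho_{\pi(i)}-\rho_i)\le b$. Lemma 3, (7) and (8) now give
$$\sum_{i\in\mathcal M}r_i\le\sum_{i\in\mathcal M}\|P_i-P_{\pi(i)}\|\le C\big(b+\sqrt{t\kappa}\big).$$
With $t'=\lceil t/2\rceil$, it follows that $t'r_{(t')}\le C(b+\sqrt{t\kappa})$.

In part 1, (10) gives $t\le2M_1(C\Lambda)$. In part 2, either $t\le\kappa$ or $t'r_{(t')}^2\le C\kappa$, so $t\le\kappa+2M_2(C\kappa)$. Together with (2) and (11), these bounds prove Theorem 1. ∎

## Appendix C. Proof of Lemma 4

We begin with a qualitative statement of the type proved in [8]. For two laws on $\mathbb R^2$, let $\operatorname{dist}$ be the integral of the absolute difference of their characteristic functions against the standard Gaussian measure.

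**Lemma 5.** *For each $\epsilon_1>0$ there is $\epsilon_2=\epsilon_2(\mathcal S,\epsilon_1)>0$ with the following property. Let $\ell_m=\sum_ja_{m,j}\phi_{m,j}(U_{m,j})$, with real coefficients and $\mathbb E\ell_1^2+\mathbb E\ell_2^2\le16$. Suppose that the law of $(\ell_1,\ell_2)$ is within $\epsilon_2$, in $\operatorname{dist}$, of the law of $(\phi_1,\phi_2)$ under some $P\in\mathcal S$. Then there is $j$ such that, for both $m$,*
$$\sum_{j'\ne j}a_{m,j'}^2\le\epsilon_1^2,\qquad\max_u|a_{m,j}\phi_{m,j}(u)-\phi_m(u)|\le\epsilon_1.$$

*Proof.* Take counterexamples with $\epsilon_2\to0$. Split $\ell_m$ into a term with the largest absolute coefficient, at time $j_m$, and an independent remainder. Pass to a subsequence on which these coefficients, the PMFs $P$ and $P_{j_m}$, their singular functions, and the laws of the remainders all converge.

The limit law of $\ell_m$ has exactly $|\mathcal U_m|$ support points. The largest coefficient cannot tend to zero, since that law would then be Gaussian or constant by Lindeberg's theorem. So the leading term already has $|\mathcal U_m|$ support points in the limit. Adding an independent nonconstant variable would create more, so the remainder has a constant limit. It is centered with bounded fourth moment, and hence tends to zero in $L^2$.

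The limit pair is dependent, so $j_1=j_2$ eventually. Let $P'$ be the limit of $P_{j_1}$, and let $a_m\phi_m'$ be the limiting leading terms. By (A1), the maps $\phi_m^{-1}\circ(a_m\phi_m')$ relabel $P'$ into the limit of $P$. By (A2), they are identities. This contradicts the choice of the sequence. ∎

We now prove Lemma 4. The value of $\eta$ will be chosen at the end, in terms of $\mathcal S$ alone. Suppose that for some $K$ there is a sequence of counterexamples with $\xi\to0$.

Fix a free ultrafilter on this sequence. Numerical identities and inequalities below refer to limits along it, and "bounded" means bounded uniformly along the sequence. Degrees and lengths of finite linear combinations stay fixed along the sequence.

Give $\mathbb R^{\mathcal B}$ the inner product $\langle x,y\rangle=|\mathcal B|^{-1}\sum_ix_iy_i$, with norm $|x|$. For a random vector $G$, put $\|G\|^2=\mathbb E|G|^2$, with the expectation under $\mathbb P$. The vectors
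$$F_m=\big(\phi_{m,i}(V_{m,i})\big)_{i\in\mathcal B}$$
have bounded entries, and (9) gives
$$\mathbb E_\mu|F_m|^2=1,\qquad\mathbb E_\mu\langle F_1,F_2\rangle\ge\varrho-\eta.\tag{12}$$
We shall show that $F_m$ is nearly linear under $\mu$, and then apply Lemma 5.

### A. Diffuse Forms

A *form* of degree $D$ of relay $m$ is a vector $p=\sum_{|\alpha|=D}p_\alpha e_{m,\alpha}$, with $p_\alpha\in\mathbb R^{\mathcal B}$ and $\|p\|$ bounded. For $0\le s\le D$, define the operator
$$T_s(p):(x_\alpha)_{|\alpha|=s}\longmapsto\Big(\sum_\alpha x_\alpha p_{\alpha\cup\zeta}\Big)_{|\zeta|=D-s}.$$
Here the $x_\alpha$ are scalars, and $p_{\alpha\cup\zeta}=0$ if $\alpha$ and $\zeta$ share a time. These operators have bounded Hilbert–Schmidt (HS) norm.

Call $p$ *diffuse* if the operator norm of $T_s(p)$ tends to zero for each $1\le s\le D$. This is a vector-valued version of the eigenregularity in [11]. Forms of degree zero are diffuse.

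For diffuse forms $p,q$ of the same or different relays, we claim that
$$\operatorname{Var}\langle p,q\rangle=0.\tag{13}$$
We prove this more generally, with the basis variables in $p$ and $q$ replaced by bounded centered variables $f_{j,l}$ and $f'_{j,l}$. The groups of variables at distinct times must be independent.

Let the degrees be $D$ and $D'$, and expand $\langle p,q\rangle$. At each time shared by two monomials, split $f_{j,l}f'_{j,l'}$ into its mean and its centered part. Consider the terms in which the mean is taken at exactly $t$ times.

These terms form a combination of bounded variables $\chi_{\alpha\alpha'}$, with $|\alpha|=D-t$ and $|\alpha'|=D'-t$. Each $\chi_{\alpha\alpha'}$ is a product of independent centered factors, one for each time occurring in $\alpha$ or $\alpha'$. So each is orthogonal to all but boundedly many of the others. Their matrix of coefficients is
$$T_{D-t}(p)^*\,(\Gamma\otimes I)\,T_{D'-t}(q),\qquad\Gamma_{\zeta\zeta'}=\mathbb Ef_\zeta f'_{\zeta'}.$$
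The matrix $\Gamma$ is block diagonal, with one bounded block for each set of $t$ times. Bound a factor $T_s$ with $s\ge1$ in operator norm, and the other in HS norm. The HS norm of the product tends to zero unless $t=D=D'$, and that case is the constant term. This proves (13).

In particular, for every bounded random variable $g$,
$$\mathbb E[g\langle p,q\rangle]=\mathbb E[g]\;\mathbb E\langle p,q\rangle.\tag{14}$$

### B. The Space Generated by Diffuse Forms

Let $\mathbb H_m$ be the space of norm-bounded sequences of $\mathbb R^{\mathcal B}$-valued functions of $Z_m$, modulo those whose norm tends to zero. It is an ultraproduct of Hilbert spaces, and hence a Hilbert space.

Let $\mathbb M_m$ be the closed span of the vectors $hp$, where $h$ is a bounded scalar function of $Z_m$ and $p$ is a diffuse form of relay $m$. Multiplication by such an $h$ preserves $\mathbb M_m$.

We claim that *every form of relay $m$ lies in $\mathbb M_m$.* This is clear in degree zero. Assume it in degrees below $D$.

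Let $h$ be a homogeneous scalar polynomial of degree $s\in[1,D]$ with bounded $L^2$ norm, and let $q$ be a form of degree $D-s$. By hypercontractivity and Minkowski's inequality, $h$ is bounded in $L^8$ and $|q|$ is bounded in $L^4$. Truncating $h$ shows that $hq\in\mathbb M_m$. Its components of degree below $D$ lie in $\mathbb M_m$, so its component of degree $D$ does too.

The forms of degree $D$ make up a closed subspace of $\mathbb H_m$. Suppose that one of them, $p$, is orthogonal to all those in $\mathbb M_m$. Then $\mathbb E\langle p,hq\rangle=0$ for all $h,q$ as above. This expression is the bilinear form of $T_s(p)$, evaluated at the coefficients of $h$ and $q$. Hence $p$ is diffuse, so it lies in $\mathbb M_m$ and must be zero. The claim follows.

By (5), for any $G\in\mathbb H_2$ the vector $\mathbb E[G|Z_1]$ is within $\theta^D\|G\|$ of a sum of forms of degree at most $D$. Therefore
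$$\mathbb E[G|Z_1]\in\mathbb M_1,\tag{15}$$
and the same holds with the relays exchanged.

### C. Replacing the Outputs by Finite Sums

Let $F_m^*$ be the projection of $F_m$ on $\mathbb M_m$. For $\epsilon>0$, choose a finite sum
$$G_m=\sum_kh_{m,k}\,p_{m,k},\qquad\|G_m-F_m^*\|\le\epsilon,$$
with bounded $h_{m,k}$ and diffuse $p_{m,k}$. Write $o_\epsilon$ for a quantity that tends to zero with $\epsilon$, for fixed $K$.

The density of $\mu_{Z_m}$ is a bounded function of $Z_m$. Hence $F_m-F_m^*$ is orthogonal to $\mathbb M_m$ under $\mu$ as well. In particular,
$$\mathbb E_\mu|G_m|^2\le1+o_\epsilon.\tag{16}$$
We next show that
$$\mathbb E_\mu\langle F_1,F_2\rangle=\mathbb E_\mu\langle G_1,G_2\rangle+o_\epsilon.\tag{17}$$

Let $g\le K$ be the density of $\mu_Z$ with respect to $\mathbb P_Z$, and fix $\epsilon'>0$. There are partitions of the ranges of $Z_1$ and $Z_2$ into boundedly many cells such that $g'=\mathbb E[g\mid\text{both cells}]$ satisfies
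$$|\mathbb E[(g-g')h_1(Z_1)h_2(Z_2)]|\le\epsilon'\qquad\text{whenever }|h_1|,|h_2|\le1.$$
This is the weak regularity argument of [12]. A violating pair can be taken $\pm1$-valued, and refining by it increases $\mathbb Eg'^2\le K^2$ by at least $\epsilon'^2$.

Replacing $g$ by $g'$ changes $\mathbb E[g\langle F_1,F_2\rangle]$ by $O(\epsilon')$, because the entries of $F_m$ are bounded. By (14), it changes $\mathbb E[g\langle G_1,G_2\rangle]$ by $O(\epsilon')$ as well, with a constant that depends on $G_1,G_2$.

Since $g'$ is a finite sum of products $h_1h_2$, (15) gives
$$\mathbb E[g'\langle F_1,F_2\rangle]=\mathbb E[g'\langle F_1^*,F_2^*\rangle]=\mathbb E[g'\langle G_1,G_2\rangle]+O(K\epsilon).$$
Letting $\epsilon'\to0$ proves (17).

### D. Linearity of the Outputs

Divide the monomials into three types.

- *Type 0:* all times lie in $\mathcal H$. This includes the constant monomial.
- *Type 1:* the monomials $\phi_{m,j}(U_{m,j})$ with $j\notin\mathcal H$. Here $\lambda_\alpha\le\varrho+\eta$.
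- *Type 2:* all others. Here $\lambda_\alpha\le\theta(\varrho+\eta)$.

Restricting a diffuse form to type 0 or type 1 restricts each $T_s$ to a submatrix. These parts are therefore diffuse, and so is the type 2 part, by subtraction. After Gram–Schmidt, we may assume that the $p_{m,k}$ of each relay are orthonormal and that each has a single type. By (14),
$$\mathbb E_\mu|G_m|^2=\sum_k\mathbb E_\mu h_{m,k}^2,\qquad\mathbb E_\mu\langle G_1,G_2\rangle=\sum_{k,k'}\mathbb E_\mu[h_{1,k}h_{2,k'}]\;\mathbb E\langle p_{1,k},p_{2,k'}\rangle.\tag{18}$$

*Type 0 is negligible.* Let $p$ be a diffuse form of type 0. Since $W$ has full column rank, each basis variable at a time $j\in\mathcal H$ has a bounded estimator that is a function of $R_j$ and is unbiased given $U_j$. Substitute these estimators into $p$ to obtain $\hat p(R)$.

Let $R'$ be a conditionally independent copy of $R$ given $Z$. Put $z=\hat p(R)-p$ and $z'=\hat p(R')-p$. Then $\langle z,z'\rangle$ has mean zero, and its variance vanishes by the general form of (13). With $\Sigma=\mathbb E[z\otimes z|Z]$, we get
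$$\mathbb E\|\Sigma\|_{\rm HS}^2=\mathbb E\langle z,z'\rangle^2=0,\qquad\text{so}\qquad\mathbb E\langle F_m,z\rangle^2=\mathbb E\langle F_m,\Sigma F_m\rangle=0.$$

If $1\le h\le3$, the probability measure $\nu\propto h\mu$ satisfies $\nu\le3\mu$. By (9), $\mathbb E_\nu[F_m|R]$ vanishes in $L^2(\nu)$, so $\mathbb E_\nu\langle F_m,\hat p(R)\rangle=0$. By linearity in $h$ and the last display, $\mathbb E_\mu\langle F_m,hp\rangle=0$ for every bounded $h$.

The type 0 part $G_m^0$ of $G_m$ therefore satisfies
$$\mathbb E_\mu|G_m^0|^2=\mathbb E_\mu\langle G_m,G_m^0\rangle=\mathbb E_\mu\langle G_m-F_m^*,G_m^0\rangle.$$
Cauchy–Schwarz gives $\mathbb E_\mu|G_m^0|^2\le K\epsilon^2$.

*Type 1 dominates, with nearly constant coefficients.* Define
$$\ell_m=\sum_{k\text{ of type 1}}(\mathbb E_\mu h_{m,k})\,p_{m,k},\qquad x_m=\|\ell_m\|^2,\qquad\bar x=\frac{x_1+x_2}2.$$
The matrix $(\mathbb E\langle p_{1,k},p_{2,k'}\rangle)$ is block diagonal by type. By (5), its three blocks have norms at most $1$, $\varrho+\eta$ and $\theta(\varrho+\eta)$.

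In the type 1 block, split each $h_{m,k}$ into its $\mu$-mean and its centered part. In the singular bases of that block, the maximal correlation bound gives an extra factor $\gamma$ for the centered parts. Put $\theta'=\max\{\theta,\gamma\}$. Then (12) and (16)–(18) yield
$$\varrho-\eta\le(\varrho+\eta)\big(\bar x+\theta'(1-\bar x)\big)+o_\epsilon.$$
Hence $1-\bar x\le2\eta/((1-\theta')\rho_{\min})+o_\epsilon$.

By (14), $\mathbb E_\mu|\ell_m|^2=x_m$ and
$$\mathbb E_\mu\langle F_m,\ell_m\rangle=\mathbb E_\mu\langle G_m,\ell_m\rangle+o_\epsilon=x_m+o_\epsilon.$$
Fix $\epsilon$ small enough. We have obtained diffuse forms $\ell_m=\sum_ja_{m,j}\phi_{m,j}(U_{m,j})$, with $a_{m,j}\in\mathbb R^{\mathcal B}$, such that
$$\|\ell_m\|^2\le2,\qquad\sum_m\mathbb E_\mu|F_m-\ell_m|^2\le C_0\eta.\tag{19}$$
Here and below, $C_0$ denotes constants that depend only on $\mathcal S$.

### E. From Linear Outputs to Copies

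We first transfer the laws of the entries $(\ell_{1,i},\ell_{2,i})$ from $\mu$ to $\mathbb P$. For $t\in\mathbb R^2$ and complex numbers $c_i$ of modulus one, put
$$g_i=c_i\exp\big(\mathrm i(t_1\ell_{1,i}+t_2\ell_{2,i})\big),\qquad\Phi=|\mathcal B|^{-1}\sum_ig_i.$$
By Taylor's formula, resampling $U_j$ changes $\Phi$ by at most
$$C_0\sum_m\big(|t|\,|\langle g,a_{m,j}\rangle|+|t|^2|a_{m,j}|^2\big).$$

Let $\sigma$ be the larger of the operator norms of $T_1(\ell_1)$ and $T_1(\ell_2)$, so that $\sigma\to0$. For each term of the sequence,
$$\sum_j|\langle g,a_{m,j}\rangle|^2\le\sigma^2,\qquad\sum_j|a_{m,j}|^4\le\sigma^2\|\ell_m\|^2.$$
The Efron–Stein inequality thus gives
$$|\mathbb E_\mu\Phi-\mathbb E\Phi|\le\sqrt{K\operatorname{Var}\Phi}\le C_0\sqrt K\,(|t|+|t|^2)\,\sigma.$$
For each $t$, choose the $c_i$ to align the differences of the characteristic functions, and then integrate over $t$. It follows that the $\operatorname{dist}$ between the $\mu$-law and the $\mathbb P$-law of $(\ell_{1,i},\ell_{2,i})$ tends to zero on average over $i\in\mathcal B$.

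By (9) and (19), the $\mathbb P$-law of $(\ell_{1,i},\ell_{2,i})$ is therefore within $C_0\sqrt\eta$, on average, of the law of $(\phi_{1,i},\phi_{2,i})$ under $P_i$.

Fix $\epsilon_1>0$, take $\epsilon_2$ from Lemma 5, and suppose that $C_0\sqrt\eta\le\epsilon_2/4$. By Markov's inequality, both hypotheses of Lemma 5 hold for every $i$ in a set $\mathcal B'\subseteq\mathcal B$ with $|\mathcal B'|\ge|\mathcal B|/3$. Let $j(i)$ be the time that Lemma 5 provides.

Form $\ell_m'$ from the coefficient matrix of $\ell_m$ by setting to zero the rows outside $\mathcal B'$ and the entries $(i,j(i))$ for $i\in\mathcal B'$. Removing rows does not increase the operator norm. The removed entries form a matrix with orthogonal columns, each of norm at most $\sigma$. So $\ell_m'$ is diffuse, and (14) gives
$$\mathbb E_\mu|\ell_m'|^2=\|\ell_m'\|^2\le\epsilon_1^2.$$
Combining this with (19) and Lemma 5, we obtain
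$$\frac1{|\mathcal B'|}\sum_{i\in\mathcal B'}\sum_m\mathbb E_\mu\big(\phi_{m,i}(V_{m,i})-\phi_{m,i}(U_{m,j(i)})\big)^2\le C_0(\eta+\epsilon_1^2).$$

The values of $\phi_{m,i}$ are uniformly separated. Hence some $i\in\mathcal B'$ has $\mu(V_i\ne U_{j(i)})\le C_0(\eta+\epsilon_1^2)$. Choose $\epsilon_1$ and then $\eta$, in terms of $\mathcal S$ alone, so that this is less than $\epsilon_0$ and the earlier requirement on $\eta$ holds. Then $\mathcal B$ contains a copy for some term of the sequence, which is a contradiction. ∎

## References

[1] R. Cao, T. F. Wong, T. Lv, H. Gao and S. Yang, "Detecting Byzantine attacks without clean reference," *IEEE Trans. Inf. Forensics Security*, 2016; arXiv:1607.05332.

[2] X. He and A. Yener, "Strong secrecy and reliable Byzantine detection in the presence of an untrusted relay," arXiv:1004.1423.

[3] E. Graves and T. F. Wong, "Detectability of symbol manipulation by an amplify-and-forward relay," arXiv:1205.2681.

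[4] R. Cao, "Detecting arbitrary attacks using continuous secured side information in wireless networks," arXiv:1701.01590.

[5] H. K. P. Anilkumar, N. Sangwan, V. Narayanan and V. M. Prabhakaran, "Byzantine distributed function computation," arXiv:2503.01522.

[6] M. Cai, C. Deppe and N. Sangwan, "Communication with adversarial users: Byzantine models in multi-user information theory," arXiv:2611.01678.

[7] Z. Jafargholi and D. Wichs, "Tamper detection and continuous non-malleable codes," *Proc. TCC*, 2015.

[8] E. Friedgut, G. Kalai and A. Naor, "Boolean functions whose Fourier transform is concentrated on the first two levels," *Adv. Appl. Math.*, vol. 29, 2002.

[9] H. Amini Khorasgani, H. K. Maji and H. H. Nguyen, "Secure non-interactive simulation: Feasibility and rate," *Proc. EUROCRYPT*, 2022.

[10] K. Bhushan, A. K. Misra, V. Narayanan and M. Prabhakaran, "Secure non-interactive reducibility is decidable," *Proc. TCC*, 2022.

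[11] A. De and R. A. Servedio, "Efficient deterministic approximate counting for low-degree polynomial threshold functions," arXiv:1311.7178.

[12] A. Frieze and R. Kannan, "Quick approximation to matrices and applications," *Combinatorica*, vol. 19, 1999.

[13] D. Kunisky and J. Niles-Weed, "Strong recovery of geometric planted matchings," arXiv:2107.05567.

[14] B. A. Bash, D. Goeckel and D. Towsley, "Limits of reliable communication with low probability of detection on AWGN channels," *IEEE J. Sel. Areas Commun.*, vol. 31, 2013.

[15] M. R. Bloch, "Covert communication over noisy channels: A resolvability perspective," arXiv:1503.08778.

[16] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, vol. 28, 1975.

[17] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[18] A. Sinclair and M. Jerrum, "Approximate counting, uniform generation and rapidly mixing Markov chains," *Inform. and Comput.*, vol. 82, 1989.
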